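# What is the best uniform rate? Minimax estimation in nonidentified instrumental regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the minimum-norm solution of a possibly nonidentified nonparametric IV regression can be estimated in the uniform norm. We assume a source condition of order $\beta$, a joint density of the regressor and the instrument that is Hölder of order $s$ on the unit cube, and a bounded conditional error variance. Uniformly consistent estimation is possible if and only if $\beta>p/(2s+p)$, where $p$ is the dimension of the regressor. Above this threshold, we find the minimax risk up to a power of $\log n$, for all $\beta$, $s$ and all dimensions. Its exponent has seven regimes and is strictly larger than the exponent in the uniform bound of Babii and Florens, which requires $\beta>1$. The optimal estimator uses $\beta$ and $s$. We also sharpen their general risk bound under an interpolation inequality, and obtain the minimax order in functional linear IV regression with sufficiently smooth paths.

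**Keywords:** completeness, source condition, nonparametric IV regression, minimax risk, uniform norm.

**JEL Classifications:** C14, C26

## 1 Introduction

Many econometric models restrict an unknown function $\varphi$ only through an equation
$$K\varphi=r,$$
where both the linear operator $K$ and the function $r$ must be learned from the data. If $K$ is not injective, the data still determine the projection $\varphi_1$ of $\varphi$ on the orthogonal complement of the null space. Babii and Florens (2020) call $\varphi_1$ the best approximation. Under a source condition of order $\beta>1$, their Theorem 3.2 gives the following bound for the Tikhonov estimator with parameter $\alpha$:
$$\mathbb E\|\hat\varphi-\varphi_1\|_\infty\lesssim\frac{\delta_n^{1/2}+\rho_{1n}^{1/2}\alpha^{\frac\beta2\wedge1}+\rho_{2n}^{1/2}\alpha^{1/2}}{\alpha}+\alpha^{\frac{\beta-1}{2}\wedge1}.\tag{1}$$
Here $\delta_n,\rho_{1n},\rho_{2n}$ measure the errors in $\hat r$ and $\hat K$, as in Assumption 3.2 below. The bound does not say whether $\beta>1$ is needed, or whether another estimator can do better.

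Our first contribution is a general bound that improves (1) when the adjoint of $K$ and its estimator map into a space of smooth functions. It gives the minimax order in functional linear IV regression with Hölder paths.

Our second and main contribution concerns nonparametric IV regression with a Hölder joint density and a bounded conditional error variance. Theorem 4.1 gives the exact threshold for uniform consistency and the minimax exponent, for every source order, smoothness and pair of dimensions. The operator is unknown, and nothing is assumed about its null space or its singular system beyond what smoothness implies. To our knowledge, no minimax result in the uniform norm was available for this class.

Minimax $L_2$ rates in identified models are due to Hall and Horowitz (2005) and Chen and Reiss (2011); Han, Lane, and Sokullu (2026) extend them to weak instruments. Without completeness, $L_2$ rates appear in Florens, Johannes, and Van Bellegem (2011), Bennett et al. (2023), Meunier et al. (2024), and Ghassami, Robins, and Rotnitzky (2025). In the uniform norm, Gagliardini and Scaillet (2012) and Babii (2020) study Tikhonov regularization. Chen and Christensen (2018) obtain minimax uniform rates under identification and conditions that link $K$ to a known sieve. We impose no such link.

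Several of our tools are borrowed. The interpolation exponent plays the role of the embedding index of Fischer and Steinwart (2020). Extrapolating Tikhonov estimators is classical; see Hämarik, Palm, and Raus (2007). Stochastic descent-ascent has been applied to IV problems by Liao et al. (2021), among others. Our bias corrections follow the truncated higher-order expansions of Robins et al. (2008) and the sample splitting of Newey and Robins (2018). The lower bounds use the information-percolation inequality of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

Section 2 describes the models. Section 3 gives the general risk bound. Section 4 gives the minimax theorem and the estimator. Section 5 concludes, and the Appendix contains the proofs.

## 2 Identification

Let $K:\mathcal E\to\mathcal H$ be a bounded operator between Hilbert spaces. Write $\varphi=\varphi_0+\varphi_1$, with $\varphi_0\in\mathcal N(K)$ and $\varphi_1\in\mathcal N(K)^\perp$. Completeness means $\mathcal N(K)=\{0\}$, and we never assume it. Fix $C\ge2$.

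**Assumption 2.1.** $\varphi_1=(K^*K)^{\beta/2}\psi$ for some $\beta>0$, with $\|\psi\|\vee\|\varphi_0\|\vee\|K\|\le C$.

The Hölder space $C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$. The data are $n$ i.i.d. copies of $(Y,Z,W)$.

**Example 2.1** (Nonparametric IV regression). Let $Y=\varphi(Z)+U$ with $\mathbb E[U|W]=0$, where $(Z,W)\in[0,1]^p\times[0,1]^q$ has density $f$. Take $\mathcal E=L_2[0,1]^p$, $\mathcal H=L_2[0,1]^q$, and
$$(K\phi)(w)=\int\phi(z)f(z,w)\,dz,\qquad r(w)=\mathbb E[Y|W=w]f_W(w).$$
The class $\mathcal F$ consists of all such models that satisfy Assumption 2.1, $\|f\|_{C^s}\le C$, and $\mathbb E[U^2|W]\le C$.

**Example 2.2** (Functional linear IV regression). Let $Y=\langle Z,\varphi\rangle+U$ with $\mathbb E[UW]=0$, where $\mathcal E=\mathcal H=L_2[0,1]^d$. Here $K\phi=\mathbb E[W\langle Z,\phi\rangle]$ and $r=\mathbb E[YW]$. The class $\mathcal G$ consists of all such models that satisfy Assumption 2.1, $\|Z\|_{C^s}\vee\|W\|_{C^s}\le C$ a.s., and $\mathbb EU^2\le C$.

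In both examples $K^*$ maps $\mathcal H$ boundedly into $C^s$. The bound (1) uses only that it maps into the continuous functions.

## 3 Nonasymptotic risk bounds

### 3.1 Uniform risk bounds

Suppose that $C(D)$, for a compact set $D$, is continuously embedded in $\mathcal E$. Write $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_{2,\mathcal B}$ for the operator norms from $\mathcal H$ to $C(D)$ and to a normed space $\mathcal B\subset C(D)$.

**Assumption 3.1.** For some $\theta\in(0,1]$, $\|\phi\|_\infty\lesssim\|\phi\|^{1-\theta}\|\phi\|_{\mathcal B}^\theta$ on $\mathcal B$. Moreover, $\|K^*\|_{2,\mathcal B}\lesssim1$ and $\mathbb E\|\hat K^*\|_{2,\mathcal B}^2\lesssim1$.

**Assumption 3.2.** $\mathbb E\|\hat r-\hat K\varphi_1\|^2\le\delta_n$, $\mathbb E\|\hat K-K\|^2\le\rho_{1n}$, and $\mathbb E\|\hat K^*-K^*\|_{2,\infty}^2\le\rho_{2n}$.

Put $M=\lceil(\beta+1)/2\rceil$ and
$$\hat\varphi_\alpha=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r,\qquad\tilde\varphi=\sum_{l=1}^M(-1)^{l-1}\binom Ml\hat\varphi_{l\alpha}.$$

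**Theorem 3.1.** *Under Assumptions 2.1, 3.1 and 3.2, if $\beta>\theta$ and $0<\alpha\le1$, then*
$$\mathbb E\|\tilde\varphi-\varphi_1\|_\infty\lesssim\frac{\delta_n^{1/2}+\rho_{1n}^{1/2}\alpha^{(\beta\wedge1)/2}}{\alpha^{(1+\theta)/2}}+\rho_{2n}^{1/2}\alpha^{((\beta\wedge1)-1)/2}+\alpha^{(\beta-\theta)/2}.$$

The conditions behind (1) correspond to $\mathcal B=C(D)$ and $\theta=1$. One can always take $\rho_{1n}\lesssim\rho_{2n}$, so this case already gives a bound as good as (1). When $\theta<1$, both the noise and the bias terms gain the factor $\alpha^{(1-\theta)/2}$, and values $\beta\le1$ become admissible.

### 3.2 Application to functional linear IV regression

**Corollary 3.1.** *In Example 2.2, let $s>d/2$ and $\beta>\theta=d/(2s+d)$. Then*
$$\inf_{\hat\varphi}\sup_{\mathcal G}\mathbb E\|\hat\varphi-\varphi_1\|_\infty\asymp n^{-\frac{\beta-\theta}{2\beta+2}}.$$
*The rate is attained by $\tilde\varphi$, computed from sample moments with $\alpha=n^{-1/(\beta+1)}$.*

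For comparison, (1) gives the exponent $(\beta-1)/(2\beta+2)$ when $1<\beta\le3$.

## 4 Minimax rates in nonparametric IV regression

### 4.1 The uniform risk

In Example 2.1, put
$$A=\frac p{2s},\qquad B=\frac q{2s},\qquad\theta=\frac A{1+A}=\frac p{2s+p},\qquad\mathcal R_n=\inf_{\hat\varphi}\sup_{\mathcal F}\mathbb E\|\hat\varphi-\varphi_1\|_\infty.$$
Let $\tau$ be the largest of the following seven numbers.

| | Value | Obstacle in the lower bound | Unique maximum at $(\beta,A,B)=$ |
|---|---|---|---|
| $\tau_1$ | $2\beta+2$ | noise in $Y$ | $(2,\frac14,\frac14)$ |
| $\tau_2$ | $\beta+2+B$ | many weak instruments | $(1,\frac14,2)$ |
| $\tau_3$ | $2+A+B$ | a long chain of undetectable directions | $(1,2,2)$ |
| $\tau_4$ | $(\beta+1)(2+A)/2$ | a quadratic functional in $z$ | $(1.2,20,1)$ |
| $\tau_5$ | $\beta(2+B)/2$ | a quadratic functional in $w$ | $(3,1,20)$ |
| $\tau_6$ | $2(1+A)(\beta-\theta)$ | estimating a singular function at a point | $(5,1,1)$ |
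| $\tau_7$ | $(2+A+B)(\beta-\theta)/2$ | estimating the kernel of $K^*K$ at a point | $(30,1,20)$ |

**Theorem 4.1.** *Let $s>0$, $\beta>0$, $p,q\ge1$ and $C\ge2$.*

*(i) If $\beta\le\theta$, then $\liminf_n\mathcal R_n>0$.*

*(ii) If $\beta>\theta$, put $\kappa=(\beta-\theta)/\tau$. There is $c<\infty$ such that, for all large $n$,*
$$n^{-\kappa}(\log n)^{-c}\le\mathcal R_n\le n^{-\kappa}(\log n)^{c}.$$
*If $\tau=\tau_i$ for some $i\ne3$, then also $\mathcal R_n\gtrsim n^{-\kappa}$.*

The last two terms give ceilings that hold however large $\beta$ is: $\kappa\le s/(2s+p)$ and $\kappa\le4s/(4s+p+q)$. If $s\ge(p+q)/2$ and $\beta\ge1$, the formula reduces to
$$\kappa=\frac{\beta-\theta}{2\beta+2}\wedge\frac s{2s+p},$$
which does not involve the dimension of the instrument.

With kernel smoothing at bandwidth $h$, Babii and Florens (2020, Section 3.4.2) obtain from (1) the bound
$$\frac{(nh^q)^{-1/2}+h^s}{\alpha}+\Big(\frac{\log h^{-1}}{\alpha nh^{p+q}}\Big)^{1/2}+\alpha^{\frac{\beta-1}2\wedge1}.$$
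Optimizing $\alpha$ and $h$ gives the exponent $\kappa_0(\beta\wedge3)$, where
$$\kappa_0(\beta)=\frac{\beta-1}{2\max\{(\beta+1)(1+B),\ \beta+(\beta+1)(A+B)\}}.$$
For $\beta>1$, every $\tau_i$ is at most this denominator, so $\kappa>\kappa_0(\beta)\ge\kappa_0(\beta\wedge3)$. Other versions of their paper also treat spectral schemes of higher qualification; the inequality shows that lifting the cap at $3$ does not close the gap. For example, with $p=q=1$ and $s=\beta=2$, the rate improves from $n^{-2/15}$ to $n^{-3/10}$.

### 4.2 The estimator

Let $\beta>\theta$. We solve the Tikhonov equations at low frequencies by stochastic approximation. The high frequencies are reconstructed from the source condition and fed back in.

Put $L=\log n$ and $\epsilon=L^{-c_0}$, where $c_0$ is a large constant. Let $\lambda=2^{-sN}$, where $N$ is the largest integer with $\epsilon\lambda^{\tau/2}\ge n^{-1/2}$.

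On either cube, let $V_i$ be the space of functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-i}$. Choose $i_0$ with $2^{si_0}\asymp L^{\beta+2}$. On $\mathcal E\oplus\mathcal H$, let $\Pi_0$ project both components on $V_{i_0}$. For a *level* $\ell=i/N$ with $i\ge1$, let $\Pi_\ell$ project them on $V_{i_0+i}\ominus V_{i_0+i-1}$. Sums of these projections are written $\Pi_{\le1}$, $\Pi_{>1}$, and so on. The two components of $\Pi_{\le1}$ are $P$ and $Q$, with kernels $P(z,z')$ and $Q(w,w')$.

Define the self-adjoint operator $H(\phi,\chi)=(K^*\chi,K\phi)$ and
$$\xi_j=H^{-j}\mathbf 1\{|H|\ge\lambda\}\varphi_1,\qquad j\ge0.$$
Thus $H\xi_{j+1}=\xi_j$. We have $\xi_j\in\mathcal E$ for even $j$ (*type Z*) and $\xi_j\in\mathcal H$ for odd $j$ (*type W*). The algorithm maintains estimates $\hat\xi_j$ of $\Pi_{\le1}\xi_j$ for $j<2M$.

Split the sample into $O(L^4)$ folds of a common size $m\asymp n/L^4$. Each execution of a step below uses new folds. A fold gives an unbiased estimate of $H$ through
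$$\langle(\phi',\chi'),\hat H(\phi,\chi)\rangle=\frac1m\sum_{t=1}^m\{\phi'(Z_t)\chi(W_t)+\phi(Z_t)\chi'(W_t)\}.$$

**Step 1: extension.** This step is used for two tasks.

- Task I approximates $\Pi_{>1}\xi_j$ for $j<\beta$. Set $\vartheta=\ell_0=1$, and allow only $\ell_1>1$.
- Task II approximates $\xi_1$, when $\beta>1$, for a given level $\ell_0\in(1-\theta,\beta-\theta]$. Set $j=1$ and $\vartheta=1-\theta$, and allow every $\ell_1$.

Put $b=\beta-j+\vartheta$ and $\beta_i=\beta-j-i+1$. A *path* is a sequence of levels $\pi=(\ell_1,\dots,\ell_k)$, with weight $|\pi|=\sum_{i=1}^k(\ell_{i-1}\vee\ell_i)$. Starting from the paths of length one, call a path

- *terminal* if $|\pi|+\beta_k\ell_k\le b$;
- *discarded* if $|\pi|+(\beta_k\wedge1)\ell_k>b$.

A path that is neither is replaced by all its continuations $(\pi,\ell_{k+1})$. This happens only if $\beta_k>1$. Hence $\beta_k>0$ on every path, and there are $O(L^{\beta+1})$ paths that are not discarded. With $\hat H_1,\hat H_2,\dots$ from different folds, set
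$$\xi_j^+=\sum_{\pi\text{ terminal}}\Pi_{\ell_1}\hat H_1\Pi_{\ell_2}\cdots\hat H_{k-1}\Pi_{\ell_k}\hat\xi_{j+k-1}.$$
For $j\ge\beta$, set $\xi_j^+=0$.

**Step 2: update.** Perform Task I for all $j<2M$. For each $\mu\in\{\lambda,2\lambda,\dots,M\lambda\}$, put
$$\phi^+=\sum_{i<M}(-\mu^2)^i\xi_{2i}^+,\qquad\chi^+=\mu\sum_{i<M}(-\mu^2)^i\xi_{2i+1}^+.$$
Starting from zero, with $\eta=L^2/(m\mu)$, make one pass through a new fold:
$$\begin{aligned}\phi_t&=(1-\eta\mu)\phi_{t-1}+\eta\,(\chi_{t-1}+\chi^+)(W_t)\,P(Z_t,\cdot),\\ \chi_t&=(1-\eta\mu)\chi_{t-1}+\eta\,\{Y_t-(\phi_{t-1}+\phi^+)(Z_t)\}\,Q(W_t,\cdot).\end{aligned}$$
The new estimates $\hat\xi_j$ solve the Vandermonde systems
$$\phi_m=\sum_{i<M}(-\mu^2)^i\hat\xi_{2i},\qquad\chi_m=\mu\sum_{i<M}(-\mu^2)^i\hat\xi_{2i+1},\qquad\mu=\lambda,\dots,M\lambda.$$

**Step 3: output.** Start from $\hat\xi_j=0$ and repeat Step 2 $\lceil L^2\rceil$ times.

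Take an orthonormal basis of $\mathcal E$ adapted to $V_0,V_1\ominus V_0,\dots$. An element $v$ of resolution $i$ is supported on one dyadic cube of side $2^{-(i-1)_+}$, and $\|v\|_\infty\lesssim d_v:=2^{ip/2}$. Let $\ell_0$ be the level of $v$. Estimate $\langle\varphi_1,v\rangle$ by

- $\langle\hat\xi_0,v\rangle$ if $\ell_0\le1-\theta$;
- $\langle v,\hat H\xi_1^+\rangle$, with $\xi_1^+$ from Task II and $\hat H$ from a new fold, if $1-\theta<\ell_0\le\beta-\theta$;
- zero otherwise.

Run the whole procedure on $\lceil L^2\rceil$ disjoint sets of folds. The coefficients of $\hat\varphi$ are the medians over these runs, truncated to $[-n,n]$.

## 5 Conclusion

Under a source condition, Hölder smoothness of the joint density, and a bounded conditional variance, the best approximation in nonparametric IV regression can be estimated uniformly exactly when $\beta>p/(2s+p)$. Theorem 4.1 gives the optimal exponent throughout this range. We have not determined the exact power of the logarithm, and the estimator does not adapt to unknown $\beta$ and $s$. It is designed to establish the rate, and we make no claim about its performance in small samples.

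## APPENDIX

### A.1 Proofs for Section 3

*Proof of Theorem 3.1.* Put $\zeta=(\alpha I+KK^*)^{-1}r$, $\varphi_\alpha=K^*\zeta$, $E=\hat K-K$, and $\hat G=\hat K^*(\alpha I+\hat K\hat K^*)^{-1}$. Since $\alpha\zeta=K(\varphi_1-\varphi_\alpha)$ and $\hat K^*\zeta=\hat G(\alpha\zeta+\hat K\hat K^*\zeta)$,
$$\hat\varphi_\alpha-\varphi_\alpha=\hat G\{\hat r-\hat K\varphi_1+E(\varphi_1-\varphi_\alpha)\}+E^*\zeta-\hat G\hat KE^*\zeta.$$
The source condition gives $\|\varphi_1-\varphi_\alpha\|\lesssim\alpha^{(\beta\wedge1)/2}$ and $\|\zeta\|\lesssim\alpha^{((\beta\wedge1)-1)/2}$.

Write $\Gamma=\|\hat K^*\|_{2,\mathcal B}$. Then $\|\hat G\|\le\alpha^{-1/2}$, $\|\hat Gu\|_{\mathcal B}\le\Gamma\alpha^{-1}\|u\|$, $\|\hat G\hat K\|\le1$, and $\|\hat G\hat Ku\|_{\mathcal B}\le\Gamma\alpha^{-1/2}\|u\|$. By interpolation,
$$\|\hat Gu\|_\infty\lesssim\Gamma^\theta\alpha^{-(1+\theta)/2}\|u\|,\qquad\|\hat G\hat Ku\|_\infty\lesssim\Gamma^\theta\alpha^{-\theta/2}\|u\|.$$
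The Cauchy–Schwarz inequality now bounds $\mathbb E\|\hat\varphi_\alpha-\varphi_\alpha\|_\infty$ by the first two terms of the theorem. The same holds with $l\alpha$ in place of $\alpha$.

By partial fractions, the remaining bias is $\prod_{l\le M}l\alpha(l\alpha I+K^*K)^{-1}\varphi_1$. Let $\phi$ be its spectral component on which $(K^*K)^{1/2}\in(\varsigma,2\varsigma]$. Then $\phi=K^*u$ with $\|u\|\le\|\phi\|/\varsigma$, so
$$\|\phi\|_\infty\lesssim\varsigma^{-\theta}\|\phi\|\lesssim\varsigma^{\beta-\theta}(1\wedge\alpha/\varsigma^2)^M.$$
Since $0<\beta-\theta<2M$, the sum over dyadic $\varsigma$ is $O(\alpha^{(\beta-\theta)/2})$. ∎

*Proof of Corollary 3.1.* Assumption 3.1 holds with $\mathcal B=C^s$ by the Gagliardo–Nirenberg inequality. Assumption 3.2 holds with $\delta_n,\rho_{1n},\rho_{2n}=O(1/n)$; see Babii and Florens (2020, Section 3.4.1). This gives the upper bound.

For the lower bound, put $\lambda=n^{-1/(2\beta+2)}$. Let $v$ be a smooth bump with $\|v\|=1$ and width $\asymp\lambda^{1/(s+d/2)}$, chosen so that $\|\lambda v\|_{C^s}\le1$. Take a uniform sign $\sigma$, the constant function $W=\sigma$, $Z=\sigma\lambda v$, an independent $U\sim N(0,1)$, and $\varphi=\pm\lambda^\beta v$. Both models belong to $\mathcal G$. The Kullback–Leibler divergence between the two samples is $2$, and the targets are $\asymp\lambda^{\beta-\theta}$ apart in the uniform norm. Le Cam's two-point lemma applies. ∎

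### A.2 Proof of the upper bound in Theorem 4.1

Throughout, $n$ is large. We write $\lessapprox$ for an inequality up to a factor $L^c$, where $c$ does not depend on $c_0$.

**Exponents.** Put $\nu=\tau/2$ and $g=\nu-1$. The inequalities $\tau\ge\tau_i$ read
$$\begin{gathered}\text{(C1) }g\ge\beta,\qquad\text{(C2) }2g\ge\beta+B,\qquad\text{(C3) }2g\ge A+B,\\ \text{(C4) }2\nu\ge(\beta+1)(1+A/2),\qquad\text{(C5) }2\nu\ge\beta+B\beta/2,\\ \text{(C6) }\nu\ge(1+A)(\beta-\theta)=\beta+A(\beta-1),\qquad\text{(C7) }2\nu\ge(\beta-\theta)\{1+(A+B)/2\}.\end{gathered}$$
Let $a_z=g\wedge(2g-B)$ and $a_w=g\wedge(2g-A)$. By (C1)–(C4),
$$\beta\le a_z\le g,\quad(\beta-1)_+\le a_w\le g,\quad a_z\ge a_w+A-g,\quad a_w\ge a_z+B-g.\tag{A.1}$$
If $\beta>2$ or $B>g$, then $A\le g$ by (C6) or (C3). In that case $a_w=g$ and $a_z\ge A$.

**Approximation.** Let $\|\cdot\|_{HS}$ be the Hilbert–Schmidt norm. Projecting $f$ on $V_i$ in either variable leaves a uniform error $O(2^{-is})$. Hence
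$$\|H\Pi_{\ge\ell}\|_{HS}\lesssim L^{-\beta-2}\lambda^\ell\ \ (\ell>0),\qquad\|\Pi_\ell H\Pi_{\ell'}\|_{HS}\lesssim\lambda^{\ell\vee\ell'}.\tag{A.2}$$
The two components of $\Pi_{\le\ell}$ have ranks $\lessapprox\lambda^{-2A\ell}$ and $\lessapprox\lambda^{-2B\ell}$. A basis function $v$ of level $\ell_0$ has $\|v\|_{L_1}\lesssim1/d_v$, so
$$\|Hv\|\lesssim d_v^{-1/\theta},\qquad d_v\|\Pi_\ell Hv\|\lesssim\lambda^{\ell_0\vee\ell}.\tag{A.3}$$
Jensen's inequality gives $\||H|^tu\|\le\|Hu\|^t$ for unit $u$ and $t\in[0,1]$. With the source condition, this yields
$$\|\xi_j\|\lesssim\lambda^{(\beta-j)\wedge0},\quad\|H\xi_0-r\|\lesssim\lambda^{\beta+1},\quad\|\Pi_\ell\xi_j\|\lesssim\lambda^{((\beta-j)\wedge1)\ell}\ \ (j<\beta).\tag{A.4}$$

**Moments.** For a random element $X$, put
$$\mathsf S(X)^2=\mathbb E\|X\|^2,\qquad\mathsf W(X)^2=\sup_{\|u\|\le1}\mathbb E\langle X,u\rangle^2.$$
Then $\mathsf W\le\mathsf S$, and $\mathsf S(FX)\le\|F\|_{HS}\mathsf W(X)$ for any fixed operator $F$. Since $f$ and $\mathbb E[U^2|W]$ are bounded,
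$$\mathbb E[\phi(Z)^2\chi(W)^2]\lesssim\|\phi\|^2\|\chi\|^2,\qquad\mathbb E[Y^2\chi(W)^2]\lesssim\|\chi\|^2.\tag{A.5}$$
Consequently, if $X$ is independent of $\hat H$,
$$\mathsf W(\Pi_\ell(\hat H-H)X)\lesssim m^{-1/2}\mathsf S(X)\lessapprox\epsilon\lambda^\nu\mathsf S(X).\tag{A.6}$$

We say that the array $(\hat\xi_j)_{j<2M}$ has *accuracy* $e$ if
$$\mathsf W(\hat\xi_j-\Pi_{\le1}\xi_j)\le e\lambda^{\beta-j}\quad\text{for all }j,\tag{A.7}$$
and if, in the case $B>g$, also
$$\mathsf S(\Pi_\ell(\hat\xi_j-\xi_j))\le e\lambda^{\beta-j}(\lambda^{-g\ell}+\lambda^{-\theta})\quad\text{for odd }j\text{ and }\ell\le1.\tag{A.8}$$

Node $i$ of a path has the type of $\xi_{j+i-1}$. Put $(A_i,a_i)=(A,a_z)$ for type Z and $(A_i,a_i)=(B,a_w)$ for type W. By (A.1), $a_i\ge\beta_i$. We write $\pi_i=(\ell_1,\dots,\ell_i)$.

**Lemma A.1.** *Let $\pi$ be terminal and put $\ell=\ell_k$. Then $\ell<1$, $\ell_i\ge\ell$ for $i\ge1$, and $|\pi|+\beta_k\ge b$. Moreover, there are $\gamma_1,\dots,\gamma_k\ge0$ such that:*

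*(a) $\gamma_i\ge\gamma_{i+1}+A_i\ell_i-\nu$ for $i<k$;*

*(b) $\gamma_k\ge a_k\ell-\beta_k$, and $\gamma_k\ge\theta-\beta_k$ if node $k$ has type W and $B>g$;*

*(c) $\gamma_{i+1}\le\nu-\beta_1+(i-1)\ell\le\nu$ for $1\le i<k$;*

*(d) $\gamma_1\le a_1-\beta_1$ in Task I, and $\gamma_1+A\ell_0\le\nu-b$ in Task II.*

*Proof.* Put $t_i=(b-|\pi_i|)/\beta_i$. We have $t_1<1$, because $\ell_0\vee\ell_1>\vartheta$. For $i<k$ the path $\pi_i$ is not terminal, so $\ell_i>t_i$ and
$$t_{i+1}\beta_{i+1}\le t_i\beta_i-\ell_i<t_i\beta_{i+1}.$$
Thus $\ell\le t_k\le t_i<\ell_i$ and $t_k<1$. This proves the first claims. It also shows that $k\ge2$ in Task I, so that $\beta>1$ in both tasks.

Define $\ell_i'$ by
$$\ell_0=\ell\vartheta+(1-\ell)\ell_0',\qquad\ell_i=\ell+(1-\ell)\ell_i'\quad(i\ge1).$$
Then $\ell_i'\ge0$ and $\ell_0'\ge\vartheta$, and in Task I also $\ell_1'\ge1$. With $\mathsf w_i=\ell_{i-1}'\vee\ell_i'$,
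$$b\ge|\pi|+\beta_k\ell\ge\ell b+(1-\ell)\sum_i\mathsf w_i,\qquad\text{so}\qquad\sum_{i=1}^k\mathsf w_i\le b.$$

Let $\omega_k=(\theta-\beta_k)_+$ if node $k$ has type W and $B>g$, and let $\omega_k=0$ otherwise. Note that $\omega_k\le\theta\le A\wedge1$. Set
$$\omega_i=(\omega_{i+1}+A_i\ell_i'-\nu)_+,\qquad\gamma_i=\ell(a_i-\beta_i)+(1-\ell)\omega_i.$$
Then (a) follows from (A.1), and (b) from the definitions and $\theta\le g$. Since $a_i\le g$ and $A(1-\theta)=\theta$, parts (c) and (d) follow from three claims:

1. $\omega_i\le\nu-\beta$ for $i\ge2$.
2. $\omega_1\le a_1-\beta_1$ in Task I.
3. $\omega_1+A\ell_0'+b\le\nu$ in Task II.

*The case $\beta\le2$.* Here $(j,k)=(0,2)$ in Task I and $k=1$ in Task II, and $\beta_k=\beta-1$. Claim 1 holds by (C1). Next,
$$\omega_k+\beta+A(\beta-1)\le\nu.\tag{A.9}$$
If $\omega_k=0$, this is (C6). Otherwise $B>g$ and $\beta-1<\theta$, and the left side is at most $1+\theta+A\theta=1+A\le\nu$.

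Claim 3 follows from (A.9) and $\ell_0'\le b$. For Claim 2, use $2\ell_1'\le\beta+1$. If $B\le g$, then $\omega_k=0$ and (C4) gives $A\ell_1'-\nu\le g-\beta=a_z-\beta$. If $B>g$, then (A.9) gives $\omega_k+A\ell_1'-\nu\le A-\beta\le a_z-\beta$.

*The case $\beta>2$.* Unrolling the recursion shows that $\omega_i$ is the largest of the sums
$$\sum_{t=i}^{i'-1}(A_t\ell_t'-\nu)+\omega_k\mathbf 1\{i'=k\},\qquad i\le i'\le k.$$
If $\omega_k>0$ enters a nonempty sum, that sum contains the type Z node $k-1$.

Each node $1\le t<k$ has $2\ell_t'\le\mathsf w_t+\mathsf w_{t+1}$, and nodes of the same type involve disjoint weights. The $\ell_t'$ of one type therefore add up to at most $b/2$. If node 1 is omitted, they add up to at most $(b-\vartheta)/2\le\beta/2$. If node 1 has type W, then $b\le\beta$. Hence the terms $B\ell_t'$ of type W total at most $2\nu-\beta$, by (C5). The terms $A\ell_t'$ of type Z with $t\ge2$ total at most $A\beta/2\le\nu-\beta\le\nu-\omega_k$, by (C6).

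So every sum that does not contain a node 1 of type Z is at most $\nu-\beta$. This proves Claim 1, and Claim 2 for odd $j$.

For even $j$, it suffices to bound each nonempty sum starting at node 1 by $A-\beta$.

- *One node.* The term $\omega_k$ can be present and positive only if $j\ge2$. As $2\ell_1'\le\beta+1-j$ and $\omega_k\le A$, the sum is at most $A(\beta+1)/2-\nu\le A-\beta$.
- *Two nodes.* No positive $\omega_k$ is present. Since $(\ell_1'-1)+2\ell_2'\le\beta$ and $\ell_1'\ge1$, (C5) and (C6) give $A\ell_1'+B\ell_2'\le A+(A\vee\frac B2)\beta\le A+2\nu-\beta$.
- *Three or more nodes.* The sum is at most $A(\beta+1)/2+(2\nu-\beta)+1-3\nu\le A-\beta$.

For Claim 3, note that $\ell_0'\le b$, $b>1$, and $(1+A)b\le\nu$.

- *No nodes.* The sum is zero, because $\omega_k=0$ if $k=1$. The claim follows from $(1+A)b\le\nu$.
- *One node.* No positive $\omega_k$ is present. Since $(\ell_0'\vee\ell_1')+\ell_1'\le b$, (C6) and (C7) give $A\ell_0'+B\ell_1'\le b\{A\vee\frac{A+B}2\}\le2\nu-b$.
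- *Two or more nodes.* By (C7), the sum is at most $(A+B)b/2+1-2\nu\le1-b$. Finally, $1+Ab\le\nu$. ∎

**Lemma A.2.** *Suppose that the array has accuracy $e$. There is $c$, not depending on $c_0$, such that with $\Delta=e/L+L^c(1+\epsilon e)$, Task I gives, for all $j<2M$,*
$$\mathsf S(\xi_j^+)\lessapprox(1+e)\lambda^{\beta-j-a_1},\qquad\mathsf S\big(H(\xi_j^+-\Pi_{>1}\xi_j)\big)\lesssim\Delta\lambda^{\beta-j+1}.$$
*In Task II,*
$$d_v\,\mathsf S\big(\langle v,\hat H\xi_1^+\rangle-\langle v,\xi_0\rangle\big)\lessapprox(1+e)\lambda^{\beta-\theta}.$$

*Proof.* For $j\ge\beta$, use (A.2) and (A.4). Now let $j<\beta$. Put $F=H$ in Task I and $F=d_v\langle Hv,\cdot\rangle$ in Task II. In both cases $\|F\Pi_{\ell_1}\|_{HS}\lesssim\lambda^{\ell_0\vee\ell_1}$, with an extra factor $L^{-\beta-2}$ in Task I.

Since $\xi_i=H\sum_\ell\Pi_\ell\xi_{i+1}$, the target of the task is the sum, over terminal and discarded paths, of
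$$\bar X_\pi=\Pi_{\ell_1}H\cdots H\Pi_{\ell_k}\xi_{j+k-1}.$$
For a discarded path, (A.2) and (A.4) give
$$\|F\bar X_\pi\|\lesssim\lambda^{|\pi|+(\beta_k\wedge1)\ell_k}\le\lambda^{b\vee\ell_k}.$$
The numbers $\lambda^{\ell_k}$ form a geometric sequence, so the discarded paths contribute $\lessapprox\lambda^b$ in total.

For a terminal path, let $X_k=\Pi_{\ell_k}\hat\xi_{j+k-1}$ and $X_i=\Pi_{\ell_i}\hat H_iX_{i+1}$. We claim that
$$\mathsf W(X_i)\lessapprox1+e,\qquad\mathsf S(X_i)\lessapprox(1+e)\lambda^{-\gamma_i}.\tag{A.10}$$
Consider $i=k$. The first bound follows from (A.4) and (A.7). If node $k$ has type W and $B>g$, the second follows from (A.8) and Lemma A.1(b). In the other cases $A_k\le a_k$, because a terminal node of type Z requires $\beta>2$. The second bound then follows from (A.7), the rank of $\Pi_{\ell_k}$, and Lemma A.1(b).

For $i<k$, write $\hat H_i=H+(\hat H_i-H)$. The first part of $X_i$ has $\mathsf S\lesssim\mathsf W(X_{i+1})$. By (A.6), the second part has $\mathsf W\lessapprox\lambda^\nu\mathsf S(X_{i+1})$, and hence $\mathsf S\lessapprox\lambda^{\nu-A_i\ell_i}\mathsf S(X_{i+1})$. Parts (a) and (c) of Lemma A.1 complete the induction. Part (d) then gives the bound on $\mathsf S(\xi_j^+)$.

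Next, telescope:
$$X_1-\bar X_\pi=\Pi_{\ell_1}H\cdots H\Pi_{\ell_k}(\hat\xi_{j+k-1}-\xi_{j+k-1})+\sum_{i<k}\Pi_{\ell_1}H\cdots H\Pi_{\ell_i}(\hat H_i-H)X_{i+1}.$$
After applying $F$, the first term has $\mathsf S\lesssim e\lambda^{|\pi|+\beta_k}\le e\lambda^b$, with the extra factor $L^{-\beta-2}$ in Task I. The $i$-th term of the sum has
$$\mathsf S\lessapprox\epsilon(1+e)\lambda^{|\pi_i|+\nu-\gamma_{i+1}}\le\epsilon(1+e)\lambda^b,$$
by $|\pi_i|\ge\vartheta+(i-1)\ell$ and Lemma A.1(c). Summing over the $O(L^{\beta+1})$ terminal paths settles Task I.

In Task II, $F\xi_1=d_v\langle v,\xi_0\rangle$, and one term remains: $d_v\langle v,(\hat H-H)\xi_1^+\rangle$. We have $d_v\lessapprox\lambda^{-A\ell_0}$. By (A.6), (A.10) and Lemma A.1(d), each path contributes $\lessapprox(1+e)\lambda^{\nu-A\ell_0-\gamma_1}\le(1+e)\lambda^b$ to it. ∎

**Lemma A.3.** *If $c_0$ is large enough, Step 2 turns an array of accuracy $e$ into one of accuracy $e/2+L^c$, for a constant $c$.*

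*Proof.* Fix $\mu$. Put $K_0=QKP$ and $\Lambda(\phi,\chi)=(\mu\phi-K_0^*\chi,\ K_0\phi+\mu\chi)$, so that $\|\Lambda^{-1}\|\le1/\mu$. With $T=I-\eta\Lambda$, the iterates $x_t=(\phi_t,\chi_t)$ satisfy
$$x_t=Tx_{t-1}+\eta\Lambda x^*+\eta\zeta_t,\qquad x^*=\Lambda^{-1}\big(PK^*\chi^+,\ Q(r-K\phi^+)\big),$$
where the $\zeta_t$ are martingale differences. Therefore
$$x_t=x^*-T^tx^*+\mathsf n_t,\qquad\mathsf n_t=\eta\sum_{i<t}T^i\zeta_{t-i}.$$

*The fixed point.* Let $\phi^\circ=\sum_{i<M}(-\mu^2)^i\xi_{2i}$ and $\chi^\circ=\mu\sum_{i<M}(-\mu^2)^i\xi_{2i+1}$. Then
$$K^*\chi^\circ=\mu\phi^\circ,\qquad K\phi^\circ+\mu\chi^\circ=H\xi_0-(-\mu^2)^M\xi_{2M-1}.$$
Since $2M-1\ge\beta$, the last expression is within $O(\lambda^{\beta+1})$ of $r$. Thus $x^\circ=(P\phi^\circ,Q\chi^\circ)$ solves the equation defining $x^*$ up to $O(\lambda^{\beta+1})$, once $(\phi^+,\chi^+)$ is replaced by $\Pi_{>1}(\phi^\circ,\chi^\circ)$. Lemma A.2 gives
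$$\mathsf S(x^*-x^\circ)\lesssim\Delta\lambda^\beta.\tag{A.11}$$

*The powers of $T$.* In the singular bases of $K_0$, the operator $T$ is a direct sum of scalars $1-\eta\mu$ and of $2\times2$ blocks. The block of a singular value $\varsigma$ acts as multiplication by $1-\eta\mu-\sqrt{-1}\,\eta\varsigma$. Since
$$\eta/\mu\lessapprox\epsilon^2\lambda^{2g},$$
we have $\|T\|\le\varrho:=(1-\eta\mu)^{1/2}$. The off-diagonal entries of the $i$-th power of a block are at most $\varrho^{i-1}(1\wedge i\eta\varsigma)$ in absolute value. Hence either off-diagonal part $O_i$ of $T^i$ satisfies
$$\|O_i\|_{HS}^2\le\varrho^{2i-2}(1+i\eta\mu)^2\sum_\varsigma(1\wedge\varsigma/\lambda)^2\lessapprox\varrho^{2i}(1+i\eta\mu)^2\lambda^{-2\theta}.$$
For the last step, note that $K_0\Pi_{\le1-\theta}$ has rank $\lessapprox\lambda^{-2\theta}$ and is within $O(\lambda^{1-\theta})$ of $K_0$ in Hilbert–Schmidt norm.

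*The noise.* Put $S_z(t)=1+\mathsf S(\phi_t+\phi^+)$ and $S_w(t)=\mathsf S(\chi_t+\chi^+)$. By (A.5),
$$\mathbb E\langle\zeta_t,(u,u')\rangle^2\lesssim S_w(t-1)^2\|u\|^2+S_z(t-1)^2\|u'\|^2.$$
We have $\|\phi^\circ\|\lesssim1$ and $\|\chi^\circ\|\lesssim\lambda^{\beta\wedge1}$. By (A.1), (A.11) and Lemma A.2, there is $R\lessapprox1+e$ such that the bounds
$$S_z(t)\le\lambda^{-a_z}R_t,\qquad S_w(t)\le\lambda^{-a_w}R_t,\qquad R_t:=R(\lambda^\beta+\varrho^{t/2}),\tag{A.12}$$
hold with a factor $1/2$ to spare when $\mathsf n_t$ is omitted from $x_t$.

Suppose that (A.12) holds before time $t$. We use the orthogonality of the $\zeta_t$, the bound $R_{t-i-1}^2\le\varrho^{-i-1}R_t^2$, and $\eta^2\sum_i\varrho^i(1+i\eta\mu)^2\lesssim\eta/\mu$. For any projection $\Pi$ within the range of $Q$, they give
$$\begin{aligned}\mathsf W(\mathsf n_t)&\lessapprox\epsilon\lambda^gR_t(\lambda^{-a_z}+\lambda^{-a_w})\le2\epsilon R_t,\\ \mathsf S(\Pi\mathsf n_t)&\lessapprox\epsilon\lambda^gR_t\{(\operatorname{rank}\Pi)^{1/2}\lambda^{-a_z}+\lambda^{-\theta-a_w}\}.\end{aligned}\tag{A.13}$$
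For $\Pi=Q$, the second bound is $\lessapprox\epsilon R_t\lambda^{-a_w}$, by (A.1) and $g\ge\theta$. By symmetry, $\mathsf S(P\mathsf n_t)\lessapprox\epsilon R_t\lambda^{-a_z}$. If $c_0$ is large, (A.12) therefore holds at time $t$, and so at all times.

*Conclusion.* Since $\varrho^m\le\exp(-L^2/2)$, we have $R_m\le2R\lambda^\beta$ and $\mathsf S(T^mx^*)\le\epsilon R\lambda^\beta$. Also $\mathsf W(\mathsf n_m)\lessapprox\epsilon R\lambda^\beta$. If $B>g$, then $a_z=2g-B$ and $a_w=g$, and for $\ell\le1$, (A.13) gives
$$\mathsf S(Q\Pi_\ell\mathsf n_m)\lessapprox\epsilon R\lambda^\beta(\lambda^{B-g-B\ell}+\lambda^{-\theta})\le\epsilon R\lambda^\beta(\lambda^{-g\ell}+\lambda^{-\theta}).$$
In the unknowns $\lambda^j\hat\xi_j$, the Vandermonde systems have fixed invertible matrices. By (A.11), the new array has accuracy $O(\Delta+L^c\epsilon(1+e))$. For large $c_0$, this is at most $e/2$ plus a power of $L$. ∎

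*Proof of the upper bound.* The zero array has accuracy $O(\lambda^{-\beta})$. By Lemma A.3, the accuracy after $\lceil L^2\rceil$ rounds is $\lessapprox1$.

Consider a basis function $v$ of level at most $\bar\ell=(\beta\vee1)-\theta$. Its estimate differs from $\langle\xi_0,v\rangle$ by $\lessapprox\lambda^{\beta-\theta}/d_v$ in root mean square. For levels up to $1-\theta$, this follows from (A.7) and $d_v\lessapprox\lambda^{-\theta}$. For the others, it follows from Lemma A.2. Moreover, by (A.3),
$$d_v|\langle\varphi_1-\xi_0,v\rangle|\lesssim d_v\lambda^{\beta-\theta}\|Hv\|^\theta\lesssim\lambda^{\beta-\theta}.$$

By the inequalities of Chebyshev and Hoeffding, the error of each median exceeds twice the root mean square bound with probability at most $\exp(-L^2/8)$. The number of coefficients, and their size after truncation, are polynomial in $n$. The exceptional event is therefore negligible.

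The local supports give $\|\sum_vc_vv\|_\infty\lesssim\sum_i\max_vd_v|c_v|$, where each maximum is over resolution $i$. The $O(L)$ retained resolutions thus contribute $\lessapprox\lambda^{\beta-\theta}$. For the others,
$$d_v|\langle\varphi_1,v\rangle|\lesssim d_v\|Hv\|^{\beta\wedge1}\lesssim2^{-is(1+A)((\beta\wedge1)-\theta)}.$$
Their sum is $O(\lambda^{\bar\ell(1+A)((\beta\wedge1)-\theta)})=O(\lambda^{\beta-\theta})$. Finally, $\lambda^{\beta-\theta}\lesssim n^{-\kappa}\epsilon^{-2\kappa}$. ∎

### A.3 Proof of the lower bounds in Theorem 4.1

The next lemma is a form of the inequality of Polyanskiy and Wu (2020). We recall its short proof.

**Lemma A.4.** *Give the vertices of a finite graph independent uniform signs. Suppose that, given the signs, the edges $e$ carry independent observations, with density $p_e^+$ or $p_e^-$ according to the product of the two signs on $e$. Keep each edge independently with probability $\eta_e=1\wedge\int(\sqrt{p_e^+}-\sqrt{p_e^-})^2$. Then the mutual information between the observations and the product of two given signs is at most $\log2$ times the probability that their vertices are connected.*

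*Proof.* Suppose that the product on $e$ equals $+1$ with probability $x$. Let $I(x)$ be the information about this product in the observation on $e$, and let $\mathsf h(x)$ be the binary entropy. By the Cauchy–Schwarz inequality,
$$-I''(x)=\int\frac{(p_e^+-p_e^-)^2}{xp_e^++(1-x)p_e^-}\le\frac{\int(\sqrt{p_e^+}-\sqrt{p_e^-})^2}{x(1-x)}.$$
So $\eta_e\mathsf h-I$ is concave when $\eta_e<1$. Apply Jensen's inequality conditionally on the other observations, or data processing if $\eta_e=1$. It follows that the information about any function of the signs can only increase when the observation on $e$ is replaced by one that reveals the product with probability $\eta_e$. After all edges are replaced, the product of two signs remains uniform unless their vertices are connected. ∎

**A family of models.** Let $0<\lambda<1$. Take a matrix $G$ with rows $i=1,\dots,k$ and at most $k+1$ columns $j=0,1,\dots$. Take a vector $x=(G^\top G)^{\beta/2}y$ with bounded entries and $\|y\|\lesssim k^{\beta+1}$. Give the rows levels $\ell_i^w\ge0$ and the columns levels $\ell_j^z\ge0$, write $\ell_0=\ell_0^z$, and suppose that
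$$|G_{ij}|\le\lambda^{\ell_i^w\vee\ell_j^z}\ \ (j\ge1),\qquad|G_{i0}|\le\lambda^{A\ell_0+(\ell_i^w\vee\ell_0)}.\tag{A.14}$$

Assign disjoint cubes of side $\asymp1/k$ to the rows, inside $[0,1]^q$, and to the columns, inside $\{z\in[0,1]^p:z_1\le1/2\}$. Divide a cube of level $\ell$ into cells by cutting each side into $\lceil\lambda^{-\ell/s}\rceil$ parts. For column 0, keep only one cell, called $0$. Let $d_i^w$ and $d_j^z$ be the numbers of cells.

Each cell $c$ carries an independent uniform sign $\sigma_c$ and a rescaled copy $\chi_c$ of a fixed smooth compactly supported bump, with mean zero and unit $L_2$ norm. Let $u_i$ and $v_j$ be the sums of $\sigma_c\chi_c$ over the cells of row $i$ and of column $j$, normalized in $L_2$. With one more sign $\sigma_*$, and $\varepsilon=c_1k^{-c_2}$, put
$$f=1+\varepsilon\sum_{i,j}G_{ij}v_j(z)u_i(w),\quad\varphi=\sigma_*\varepsilon^{\beta+1}\sum_jx_jv_j,\quad r=K\varphi=\sigma_*\varepsilon^{\beta+2}\sum_i(Gx)_iu_i.$$
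Let $Y\in\{-1,1\}$. Give $(Y,Z,W)$ the density $f(z,w)+2Yr(w)\mathbf 1\{z_1>1/2\}$ with respect to the uniform law.

Expanded over cells, $f-1$ is a sum of bumps with disjoint supports. By (A.14), $\|f-1\|_{C^s}\lesssim\varepsilon k^{s+(p+q)/2}$. Also $\varphi=(K^*K)^{\beta/2}\sigma_*\varepsilon\sum_jy_jv_j$, $\mathbb E[Y|W]=r(W)$, and $f_W=1$. For small $c_1$ and large $c_2$, these are therefore valid models in $\mathcal F$, with $\varphi_1=\varphi$.

Now let the sample size be Poisson with mean $2n$. The observations in different products of cells are then independent Poisson processes, each depending on one product of two signs. The same holds for the products of $\{z_1>1/2\}$ with the cells of the rows, where the second sign is $\sigma_*$.

Apply Lemma A.4 to the graph whose vertices are the cells and $*$. The squared Hellinger distance between two Poisson processes is at most that between their intensities. The edges from a cell of row $i$ to a cell of column $j$, and to $*$, thus have
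$$\eta_e\le\frac{8n\varepsilon^2G_{ij}^2}{d_i^wd_j^z}\qquad\text{and}\qquad\eta_e\le\frac{8n\varepsilon^2(Gx)_i^2}{d_i^w}.$$
Let $\mathsf P$ be the probability that $0$ and $*$ are connected, and suppose that $\mathsf P\le1/8$. The Poisson sample has at least $n$ points with probability tending to one. By Pinsker's inequality, every guess of $\sigma_0\sigma_*$ from $n$ observations then errs with probability at least $1/4$, for large $n$. Since $\langle\varphi,\chi_0\rangle=\sigma_0\sigma_*\varepsilon^{\beta+1}x_0$ and $\|\chi_0\|_{L_1}\lesssim\lambda^{A\ell_0}$,
$$\mathcal R_n\gtrsim\varepsilon^{\beta+1}|x_0|\lambda^{-A\ell_0}.\tag{A.15}$$

**Seven designs.** Let $\beta>\theta$ and $\lambda=n^{-1/\tau}$. We give a design for each case $\tau=\tau_i$. In each, (A.14) holds by inspection and $|x_0|\lambda^{-A\ell_0}\asymp\lambda^{\beta-\theta}=n^{-\kappa}$. Levels not specified are zero, so that the row or column has one cell. In the first five cases $\ell_0=1-\theta$, and hence $A\ell_0=\theta$.

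*Case $\tau_1$.* Take $G=(\lambda)$ and $x=\lambda^\beta$. The only edge at $*$ gives $\mathsf P\lesssim\varepsilon^2n\lambda^{2\beta+2}=\varepsilon^2$.

*Case $\tau_2$.* Take
$$G=\lambda\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad x=\lambda^\beta(1,-1),\qquad\ell_2^w=1.$$
Since $Gx=(0,-\lambda^{\beta+1})$, a connection must run from column 1 through a cell of row 2 to $*$. Hence $\mathsf P\lesssim\varepsilon^4n^2\lambda^{2\beta+4+2B}=\varepsilon^4$.

*Case $\tau_3$.* Let $k=\lceil\log n\rceil$. Let $G$ be the $k\times k$ matrix with $\lambda$ on the diagonal and the superdiagonal, and let $x_j=(-1)^j\lambda^\beta$. Then $\|G^{-1}\|\le k/\lambda$, which bounds $\|y\|$. Only the last entry of $Gx$ is nonzero, and it has modulus $\lambda^{\beta+1}$. Give level 1 to all rows $i\ge2$ and columns $j\ge2$.

A self-avoiding path from column 1 to $*$ passes through $t+1$ row cells and $t$ column cells, all of level 1, for some $t\ge k-2$. There are at most $4^t$ possible sequences of rows and columns. Since $n\lambda^{2+A+B}=1$,
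$$\mathsf P\le\sum_{t\ge k-2}4^t(8n\varepsilon^2\lambda^2)^{2t+2}\lambda^{2(A+B)t}\lesssim n^2\sum_{t\ge k-2}(256\varepsilon^4)^t\to0.$$

*Cases $\tau_4$ and $\tau_5$.* Since $\tau\ge\tau_3$, we have $\beta>1$ in the first case and $\beta>2$ in the second. Take, respectively,
$$G=\begin{pmatrix}\lambda&t&0\\0&t&1\end{pmatrix},\quad t=\lambda^{(\beta+1)/2},\quad\ell_1^z=\frac{\beta+1}2;\qquad\quad G=\begin{pmatrix}\lambda&\lambda&0\\0&t&t\\0&0&1\end{pmatrix},\quad t=\lambda^{\beta/2},\quad\ell_2^w=\frac\beta2.$$
In both cases $t=o(\lambda)$. Compare $G$ with the matrix in which $t=0$, using the inequalities of Weyl and Wedin. The two largest singular values of $G$ are of order $1$ and $\lambda$. The first right singular vector $x^{(1)}$ tends to $(0,0,1)$. The second, $x^{(2)}$, tends to $(1,0,0)$ or to $(1,1,0)/\sqrt2$, respectively.

The eigenvalue equations for $G^\top G$ give $x_1^{(1)}\sim t$ in the first case and $x_1^{(1)}\sim t^2$ in the second. In both cases they give $x_0^{(1)}=O(\lambda^{\beta+2})$. Thus $(Gx^{(1)})_1\sim\lambda^{\beta+1}$ and $(Gx^{(2)})_1\asymp\lambda$.

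Take $x=x^{(1)}-ax^{(2)}$, with $a\asymp\lambda^\beta$ chosen so that $(Gx)_1=0$. Then $\|y\|\lesssim1$ and $|x_0|\asymp\lambda^\beta$.

In the first case, a connection must run from row 1 through a cell of column 1 to row 2. So $\mathsf P\lesssim\varepsilon^4n^2t^4\lambda^{A(\beta+1)}=\varepsilon^4$. In the second, it must run from column 1 through a cell of row 2 to column 2 or to $*$. Since $(Gx)_2=O(t)$, we get $\mathsf P\lesssim\varepsilon^4n^2t^4\lambda^{B\beta}=\varepsilon^4$.

*Case $\tau_6$.* Take $\ell_0=\beta-\theta$, $t=\lambda^{(1+A)\ell_0}$, $G=(t\ \ 1)$ and $x=(t,1)$. The only edge at $0$ gives $\mathsf P\lesssim\varepsilon^2nt^2=\varepsilon^2$.

*Case $\tau_7$.* Take $\ell_0=\ell_1^w=(\beta-\theta)/2$, $t=\lambda^{\ell_0}$, and
$$G=\begin{pmatrix}t^{1+A}&t\\0&1\end{pmatrix}.$$
Let $x$ be its first right singular vector. Then $|x_0|\sim t^{2+A}$ and $(Gx)_1=O(t)$. A connection must run from $0$ through a cell of row 1 to column 1 or to $*$. So $\mathsf P\lesssim\varepsilon^4n^2t^{4+2A+2B}=\varepsilon^4$.

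In every case $\mathsf P\le1/8$ for small $c_1$ and large $n$. The factor $\varepsilon$ is a constant, except in case $\tau_3$, where it is a negative power of $\log n$. Hence (A.15) proves the lower bounds in (ii).

For (i), use the first design with $\lambda=n^{-1/(2\beta+2)}$. It is valid for every $\beta>0$, and gives $\mathcal R_n\gtrsim\lambda^{\beta-\theta}\ge1$ when $\beta\le\theta$. ∎
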